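# Topology Inference under Shortest-Path Routing: Cumulants of Order Three, Four, and Five

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Möbius Inference Algorithm recovers the routing matrix of $n$ monitor paths from delay cumulants of order $n$. We determine the order needed when the routes are unique shortest paths. We assume independent link delays whose cumulants of the order used are positive, and we count links with identical columns as one. In undirected networks, order three determines the routing matrix, even among competitors that do not use shortest paths. In directed networks, order four determines it among shortest-path routings, and order five determines it among all routings. None of these orders can be lowered, even with gamma delays and probes between all pairs of monitors. We also give a polynomial-time algorithm that uses order three in the undirected case and order four in the directed case. Under a moment bound and a known lower bound on the link cumulants, its sample size is logarithmic in $n$ and polynomial in the hop count.

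## I. Introduction

A network operator who cannot trace routes can still measure end-to-end delays. Smith, Jafarpour, Swami, and Bullo [1] showed that joint cumulants of these delays reveal which paths share which links, under arbitrary routing. Their exact algorithm needs cumulants whose order is the number of paths, and such cumulants are very hard to estimate.

Their experiments suggest that much less may be needed. With up to 28 paths, third-order cumulants almost always sufficed to find the path sets that share a link, and a noiseless lasso heuristic usually needed no higher order. All routes in those experiments were shortest paths. This raises a question: *does shortest-path routing bound the required order by a constant, and if so, which constant?*

*Literature Review:* For paths from a single source that form a tree, second-order statistics suffice, and logarithmically many samples are enough under regularity conditions [2]. With many sources, Berkolaiko et al. [3] characterize the networks that can be rebuilt from pairwise path correlations. Not every network qualifies. Lin et al. [4] and Huang and He [5] study essentially the same unknowns as [1], namely the total metric of the links used by exactly a given set of paths, and [5] gives polynomial-complexity algorithms. We know of no earlier determination of the order needed for all shortest-path routings.

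For arbitrary routing, no constant order works. The even and the odd subsets of $n$ paths give two routing matrices that can agree through order $n-1$. This parity obstruction is standard for marginal polytopes [6]. Our task is to find exactly when shortest paths can realize it.

We borrow several other ideas. The interval structure of undirected routes was used in Boolean tomography [7]. Shortest paths are known to have bounded VC-dimension [8], and we use a sharp parity version of the dual statement. Short inclusion–exclusion formulas go back to Naiman and Wynn [9], and Goaoc et al. [10] give quasi-polynomial ones for general set systems. Building the support one path at a time follows [5], [11].

*Contributions:* First, assuming positive link cumulants, we find the exact orders.

| Routing | Order needed within the class | Order needed against all routings |
|---|---|---|
| Undirected unique shortest paths | 3 | 3 |
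| Directed unique shortest paths | 4 | 5 |

The upper bounds hold for any set of monitor paths, with no conditions on the graph or on monitor placement.

Second, we prove exact noiseless counterparts of the two experimental observations above. In particular, the lasso becomes exact when each path set is weighted by its size.

Third, we construct inclusion–exclusion formulas of bounded degree and polynomial size that isolate each column of the routing matrix. These give an efficient algorithm that tolerates noise.

*Organization:* Section II fixes the model. Section III treats exact cumulants, and Section IV treats estimated ones. Proofs are in the appendices.

## II. Modeling and Preliminaries

### A. Model

There are $n$ monitor paths $p_1,\dots,p_n$ and $m$ links, each used by some path. A path is a sequence of at most $H$ distinct links, and we also treat it as a set. The link delays $U_\ell$ are independent, and path $p$ has delay $V_p=\sum_{\ell\in p}U_\ell$.

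The *pattern* of a link is the set of paths that use it. Patterns are the columns of the routing matrix. The goal is to recover the set $\mathcal F$ of patterns, which is the routing matrix up to reordering columns and merging identical ones.

### B. Notation

Fix an order $k$ and give each link the weight $w_\ell=\kappa_k(U_\ell)$. For a nonempty path set $P$, let $C(P)$ be the set of links common to all its paths. The *common cumulant* $f(P)$ is the total weight of $C(P)$. The *exact cumulant* $g(P)$ is the total weight of the links with pattern $P$.

If $|P|\le k$, then $f(P)$ equals any $k$th-order joint cumulant of the path delays that involves precisely the paths of $P$ [1, Sec. III]. The *order-$k$ data* are the values $f(P)$ for $1\le |P|\le k$.

For a real function $h$ on nonempty path sets, put $f_h(P)=\sum_{Q\supseteq P}h(Q)$, so that $f=f_g$. For $\emptyset\ne T\subseteq S$, Möbius inversion gives

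$$h_S(T):=\sum_{Q:\,Q\cap S=T}h(Q)=\sum_{T\subseteq Q\subseteq S}(-1)^{|Q\setminus T|}f_h(Q). \tag{1}$$

We say that $T$ *occurs on* $S$ if $Q\cap S=T$ for some $Q\in\mathcal F$. If $T$ does not occur on $S$, then $g_S(T)=0$.

### C. Assumptions

**Assumption 1 (Positive Cumulants).** At the order $k$ being used, $w_\ell>0$ for every link.

This holds for every nonconstant, nonnegative, infinitely divisible delay with a finite $k$th moment, including the exponential and gamma delays of [1]. It implies that $\mathcal F$ is the support of $g$. We assume it throughout, except in Proposition 5(i).

We consider two classes of routings.

- A routing is *contiguous* if, for all paths $p,q$, the links of $p\cap q$ are consecutive on $p$.
- A routing is *consistent* if, whenever link $a$ precedes link $b$ on two paths, those paths agree from $a$ to $b$.

Unique shortest paths are contiguous in undirected graphs and consistent in directed graphs, because their subpaths are also unique shortest paths. The routing metric need not be related to the delays.

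Order $k$ *identifies* a class if any two networks in the class with equal order-$k$ data have the same patterns. It *certifies* the class if this remains true when the second network has arbitrary routing. Certification matters when the operator expects shortest-path routing but cannot be sure of it.

## III. Theoretical Foundations

**Theorem 1 (Exact Orders).** *Under Assumption 1:*

1. *Order 3 certifies contiguous routing.*
2. *Order 4 identifies consistent routing, and order 5 certifies it.*
3. *These orders are optimal. In each case below there are two networks with gamma link delays and different patterns, in which every $k$ paths have the same joint delay distribution:*
   - *$k=2$, and both networks use undirected unique shortest paths;*
   - *$k=3$, and both use directed unique shortest paths;*
   - *$k=4$, and the first uses directed unique shortest paths.*

   *The examples can be chosen so that every pair of monitors is probed.*

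The upper bounds come in two stages. We first show that some patterns are always missing. We then show that each missing pattern bounds a higher common cumulant from one side.

### A. Missing Patterns

**Lemma 2 (Parity Obstructions).** *Let $S$ be a set of paths.*

1. *If the routing is contiguous and $|S|\ge4$, then some odd subset and some nonempty even subset of $S$ do not occur on $S$.*
2. *If the routing is consistent and $|S|=5$, then some odd subset of $S$ does not occur on $S$.*
3. *If the routing is consistent and $|S|\ge6$, then the conclusion of (i) holds.*

For five directed paths the two parities behave differently: all the nonempty even subsets can occur. This is why identification and certification need different orders.

### B. Propagation to Higher Orders

**Lemma 3 (Propagation).** *Suppose the links have positive weights.*

1. *Let $d=3$ for a contiguous routing, or $d=5$ for a consistent one. If $h\ge0$ and $|f_h(P)-f(P)|\le\varepsilon$ for $1\le|P|\le d$, then*
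$$|f_h(S)-f(S)|\le 2^{|S|^2}\varepsilon\quad\text{for every nonempty } S.$$
2. *For a consistent routing and $|S|=5$,*
$$f(S)=\max_{T\subseteq S,\ |T|\text{ odd}}\ \sum_{T\subseteq Q\subsetneq S}(-1)^{|Q\setminus T|+1}f(Q). \tag{2}$$

### C. Detailed Examples

For $n=3,4,5$ we build two networks. The patterns of the *odd network* are the odd sets of paths. The patterns of the *even network* are the nonempty even sets and the singletons. Path $p_i$ runs from $u_i$ to $v_i$, and each of these monitors is attached by a private access link.

*Three paths.* In the odd network, all three paths share one central edge. In the even network, they cross a three-edge star, each using a different pair of its edges. Both networks are trees.

*Four and five paths, odd networks.* For $n=4$, take a directed 4-cycle and let $p_i$ use all its arcs except the $i$th. For $n=5$, create one link for each odd set, and let each path visit its links in a fixed global order, joined by private links. This last routing is not consistent.

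*Four and five paths, even networks.* Start with a *core*. For $n=4$, it is a single arc used by all paths. For $n=5$, it is a directed 5-cycle, of which $p_i$ uses all arcs except the $i$th. Add an arc $e_{ij}$ for each $i<j$, and route $p_i$ as

$$u_i,\ \ e_{i,i+1},\dots,e_{i,n},\ \ \text{core},\ \ e_{1,i},\dots,e_{i-1,i},\ \ v_i. \tag{3}$$

Consecutive items are joined by private *connector* arcs. Appendix A shows that these routes are unique shortest paths.

*Delays.* Give every link a gamma delay of scale 1. Choose the shapes so that the links with any one pattern have total shape 1, except that each singleton pattern in the odd network has total shape 2. Then any $n-1$ paths have the same joint distribution in the two networks.

### D. Consequences for Sparse Möbius Inference

The heuristic of [1] first estimates the support of $f$ and then solves a weighted lasso problem. Both steps have exact noiseless versions.

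**Corollary 4 (Support and Lasso).** *Under Assumption 1:*

1. *For a contiguous routing and $|P|\ge3$, $f(P)$ is the minimum of $f$ over the three-element subsets of $P$.*
2. *Let $k=3$ for a contiguous routing, or $k=5$ for a consistent one. Among all real functions $h$ such that $f_h$ matches the order-$k$ data, $g$ is the unique minimizer of $\sum_Q|Q|\,|h(Q)|$.*

The weights $|Q|$ differ from the tuned weights in [1], and they have no free parameters.

### E. Weaker Assumptions

Bounded order survives when cumulants change sign or routes take a few detours. We do not claim that the following orders are sharp.

**Proposition 5 (Signs and Detours).**

1. *Replace Assumption 1 by the hypotheses used in [1]: links have distinct patterns and nonzero weights. Then order 4 identifies contiguous routing, and order 8 identifies consistent routing.*
2. *Keep Assumption 1, and suppose each monitor path is a concatenation of at most $\sigma\ge2$ members of one consistent family. Then order $k$ certifies this class whenever $2^k>\sum_{i\le4}\binom{\sigma(k+1)}{i}$. In particular, some order $O(\log\sigma)$ does.*

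The case $\sigma=2$ covers round-trip probes that do not repeat a link.

## IV. From Distributions to Data

Suppose we have estimates $\hat f$ of the order-3 data of a contiguous routing, or of the order-4 data of a consistent routing. In the first case set $d=3$. In the second case set $d=5$, and extend $\hat f$ to five-element sets by (2).

For a family $\mathcal C$ of candidate patterns, let $\mathrm{Fit}(\mathcal C,j)$ be a function $h\ge0$, supported on $\mathcal C$, that minimizes

$$\max\big\{|f_h(P)-\hat f(P)| : P\subseteq\{p_1,\dots,p_j\},\ 1\le|P|\le d\big\}.$$

This is a linear program.

**Algorithm 1 (Incremental Möbius Inference).** Given a threshold $\tau$, start with $\hat{\mathcal F}=\emptyset$. For $j=1,\dots,n$:

1. Set $\mathcal C=\hat{\mathcal F}\cup\{T\cup\{p_j\}:T\in\hat{\mathcal F}\}\cup\{\{p_j\}\}$ and compute $h=\mathrm{Fit}(\mathcal C,j)$.
2. Delete every $Q\ne\{p_j\}$ with $h(Q)\le\tau$ from $\mathcal C$, and recompute $h=\mathrm{Fit}(\mathcal C,j)$.
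3. Set $\hat{\mathcal F}=\{Q\in\mathcal C:h(Q)>\tau\}$.

Return $\hat{\mathcal F}$.

**Theorem 6 (Analysis of Algorithm 1).** *There is an absolute constant $c>0$ with the following property. Suppose all link weights are at least $w>0$, and each estimate has error at most*

- *$cw/H$, for a contiguous routing and order 3; or*
- *$cw/H^{12}$, for a consistent routing and order 4.*

*Then Algorithm 1 with $\tau=w/2$ returns $\mathcal F$. It solves $2n$ linear programs, each with $O(m)$ variables and $O(m+n^d)$ constraints. With exact data, $\tau=0$ also works. For contiguous routing, the tolerance $w/H$ is optimal up to a constant factor.*

The proof rests on short inclusion–exclusion formulas. Consider polynomials in variables $x_p$, one for each path, reduced by $x_p^2=x_p$. We evaluate such a polynomial at a path set through its characteristic vector, and at a link through its pattern. Let $\|\Phi\|$ be the sum of the absolute values of the coefficients. This norm is submultiplicative.

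**Lemma 7 (Isolation).** *Let $T$ be a pattern or a singleton. For a contiguous or consistent routing, there is a polynomial $\Phi_T$ without constant term that equals 1 at $T$ and 0 at every other pattern. Moreover:*

1. *For a contiguous routing, one can take $\deg\Phi_T\le5$ and $\|\Phi_T\|\le2H$.*
2. *For a consistent routing, one can take $\deg\Phi_T\le19$ and $\|\Phi_T\|\le324H^{12}$.*

The algorithm never constructs these polynomials or estimates cumulants of their degree. Lemma 3 controls the higher-order terms using only the low-order data.

**Corollary 8 (Sample Size).** *Let $k=3$ for a contiguous routing, or $k=4$ for a consistent one. Suppose $\kappa_k(U_\ell)\ge w$ for a known $w>0$, and $\mathrm E|U_\ell-\mathrm EU_\ell|^{2k}\le M^{2k}$, for all links. Then, for $0<\delta\le 1/2$, $\mathcal F$ can be recovered in polynomial time with probability at least $1-\delta$ from*

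$$O\!\big(M^6w^{-2}H^5\log(n/\delta)\big)\quad\text{or}\quad O\!\big(M^8w^{-2}H^{28}\log(n/\delta)\big)$$

*independent samples of the path delay vector, respectively.*

These are bounds on growth rates. The constants from our proof are far too large to guide an experiment, and we do not claim that the exponents in Corollary 8 are optimal.

## V. Conclusion

With positive link cumulants and unique shortest-path routing, the order needed for topology inference does not grow with the network. It is exactly three in undirected networks. In directed networks it is exactly four if the routing model is trusted, and exactly five if it is not. The best noise tolerance for directed routing and the exact orders for signed cumulants remain open.

## Appendix A: Proofs from Section III

### Proof of Lemma 2

If $T$ does not occur on $S_0\subseteq S$, then no set $T\cup X$ with $X\subseteq S\setminus S_0$ occurs on $S$. So (ii) implies (iii), and it is enough to prove (i) for $|S|=4$.

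(i) Let $S=\{p,q,r,s\}$. The paths $q,r,s$ meet $p$ in intervals.

Suppose $\{p,q,r\}$, $\{p,q,s\}$, and $\{p,r,s\}$ all occur, and choose a witnessing link for each. The middle witness on $p$ lies between two links of the path that it misses, which is impossible.

Suppose instead that $S$ occurs at a link $z$, and that $\{p,q\}$, $\{p,r\}$, and $\{p,s\}$ also occur. Two of these three witnesses lie on the same side of $z$. The path other than $p$ through the farther one contains $z$, so it also contains the nearer one. This is again impossible.

(ii) Suppose $S$ occurs at a link $z$ and all ten triples occur. For a link $y\ne z$, let $A(y)$ be the set of paths in $S$ on which $y$ follows $z$. Let $B(y)$ be the set of those on which $y$ precedes $z$.

Any two sets $A(y),A(y')$ are nested or disjoint. Indeed, suppose $p$ belongs to both, with $y$ no later than $y'$ on $p$. Every $q\in A(y')$ agrees with $p$ from $z$ to $y'$, so $q\in A(y)$.

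Among the sets $A(y)$ with at least two elements, the inclusion-minimal ones are therefore disjoint. Choose a pair inside each minimal one. These pairs form a matching on $S$, and every $A(y)$ with at least two elements contains an edge of it. The sets $B(y)$ give a second matching in the same way.

A union of two matchings is bipartite, so some three of the five paths span no edge of either matching. Let $y$ witness this triple. Then $A(y)$ and $B(y)$ partition the triple. One of them has at least two elements and so contains an edge, a contradiction. ∎

### Proof of Lemma 3

(i) Put $\Delta=f_h-f$ and induct on $s=|S|$. The claim is immediate for $s\le d$. For $s>d$, let $T$ be a nonempty set that does not occur on $S$. By (1) and the inductive hypothesis,

$$0\le h_S(T)-g_S(T)\le(-1)^{|S\setminus T|}\Delta(S)+2^{s-1}2^{(s-1)^2}\varepsilon.$$

Lemma 2 supplies such a set $T$ of each parity. Hence $|\Delta(S)|\le2^{s^2}\varepsilon$.

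(ii) For odd $T$, identity (1) says that $g_S(T)$ equals $f(S)$ minus the sum in (2). This quantity is always nonnegative. By Lemma 2(ii), it is zero for some odd $T$. ∎

### Proof of Theorem 1

*Upper bounds.* Let $h$ be the exact cumulant function of the second network. For either certification claim, Lemma 3(i) with $\varepsilon=0$ gives $f_h=f$. Then (1), with $S$ the set of all paths, gives $h=g$.

If both networks are consistent and have equal order-4 data, then (2) shows that $f_h=f$ on five-element sets as well. The same argument now applies, using the fourth-order weights.

*The examples use unique shortest paths.* In the two trees and the directed 4-cycle, each route is the only simple path between its endpoints.

For the routes (3), give each connector length 1. Give the remaining arcs positive lengths with total less than 1. It suffices to show that $p_i$ is the only simple $u_i$–$v_i$ path with the fewest connectors.

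A connector from $e_{ab}$ to another such arc leads either to $e_{a,b+1}$ or to $e_{a+1,b}$. Thus neither index decreases outside the core. For $1<i<n$, a path from $u_i$ to $v_i$ begins at $e_{i,i+1}$ and ends at $e_{i-1,i}$, so it must visit the core. For $i=1$ and $i=n$ this is immediate.

For $i<n$, the second index must rise from $i+1$ to $n$ before the first visit to the core. Any change in the first index costs an extra connector. For $i>1$, the first index must rise from $1$ to $i-1$ after the last visit, and any change in the second index costs an extra connector. Leaving the core and returning also costs extra connectors. A path with the fewest connectors therefore agrees with $p_i$ outside the core. Inside the core, the simple path between two given vertices is unique.

*The distributions agree.* Let $\gamma(Q)$ be the total shape of the links with pattern $Q$. For every nonempty $Q$,

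$$\gamma_{\rm odd}(Q)-\gamma_{\rm even}(Q)=(-1)^{|Q|+1}.$$

Let $S$ omit one path $p$. For nonempty $T\subseteq S$, the differences at $T$ and $T\cup\{p\}$ cancel. So the function $\gamma_S$ defined by (1) is the same in both networks. The delay vector on $S$ is the sum, over $T$, of the characteristic vector of $T$ times an independent gamma variable of shape $\gamma_S(T)$. Its distribution is therefore the same in both networks.

*Probing all pairs.* Let $\Lambda$ exceed the total routing length of each network. Add $\Lambda$ to the length of every access link. Join each pair of monitors other than the pairs $(u_i,v_i)$ by a direct link of length $3\Lambda/2$, using ordered pairs in the directed case.

Each original route has length less than $3\Lambda$, while a route through a third monitor has length at least $3\Lambda$. Each new pair has its direct link as its unique shortest path, since any alternative has length at least $2\Lambda$. The new paths share no links. Giving them the same gamma delays in both networks preserves the equality of distributions. ∎

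### Proof of Corollary 4

(i) Fix $p\in P$. The intersection of a family of intervals on $p$ equals the intersection of at most two of them. Hence $C(P)=C(P')$ for some triple $P'\subseteq P$. Every other triple in $P$ has a common link set containing $C(P)$.

(ii) Every feasible $h$ satisfies

$$\sum_Q|Q|\,|h(Q)|\ge\sum_Q|Q|\,h(Q)=\sum_pf(\{p\})=\sum_Q|Q|\,g(Q).$$

Equality forces $h\ge0$, and then Lemma 3(i) gives $h=g$. ∎

### Proof of Proposition 5

By Lemma 2(ii), the sets occurring on $s$ consistent paths, together with $\emptyset$, shatter no five-element set. The Sauer–Shelah lemma [12] says that such a family has at most $\sum_{i\le4}\binom si$ members.

(i) Suppose two networks have equal order-$k$ data but different patterns. Choose a minimal set $S$ on which their common cumulants differ, so $|S|>k$. By (1), their values of $g_S(T)$ differ for every nonempty $T\subseteq S$. Hence each such $T$ occurs on $S$ in at least one network. This property passes to any subset of $S$ of size $k+1$.

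For contiguous routing and $k=4$, fix one path $p$ among the five. There are 15 subsets containing $p$ and at least one other path. Four intervals on $p$ produce at most 7 of these in each network, a contradiction.

For consistent routing and $k=8$, each network produces at most $\sum_{i\le4}\binom9i-1=255$ of the 511 nonempty subsets, again a contradiction.

(ii) Any $k+1$ paths involve at most $\sigma(k+1)$ members of the consistent family. So the sets occurring on them, together with $\emptyset$, number fewer than $2^k$. Each parity class has $2^k$ members, so a nonempty set of each parity is missing. This passes to larger path sets as in Lemma 2, and the proof of Lemma 3(i) applies with $d=k$. ∎

## Appendix B: Proofs from Section IV

### Proof of Lemma 7

We use the *chain identity* (see [9], [10]). If $I_1,\dots,I_t$ are sets and each point belongs to a consecutive run of them, then

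$$1-\sum_{i=1}^{t}\mathbf 1_{I_i}+\sum_{i=1}^{t-1}\mathbf 1_{I_i}\mathbf 1_{I_{i+1}} \tag{4}$$

is the indicator of the complement of their union. Any family of intervals on at most $H$ points has a subfamily of this kind, with the same union and $t\le H$. To get one, sort a minimal subcover by left endpoint.

Fix $p\in T$. Call a link of $p$ *covered* if it lies on a path outside $T$. We take $\Phi_T=x_p\Theta\Psi$, where:

- $\Theta(T)=1$, and $\Theta$ vanishes at each link of $p$ that is missed by some path of $T$.
- $\Psi$ has constant term 1, involves only paths outside $T$, and vanishes at every covered link.

These properties give the required values of $\Phi_T$. If $T=\{p\}$, take $\Theta=1$.

For a contiguous routing, choose $q,r\in T$ with $C(T)=C(\{p,q,r\})$ and put $\Theta=x_qx_r$. Obtain $\Psi$ from (4), applied to the intervals in which the paths outside $T$ meet $p$. This proves (i). From now on, assume the routing is consistent.

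**Step 1: Construction of $\Theta$.** Let $z$ be a link with pattern $T$. For $r\in T$, let $\alpha_r$ be the number of links immediately after $z$ on which $r$ agrees with $p$. Choose $q\in T$ that minimizes $\alpha_q$. Let $\beta_r$ be the number of links immediately before $z$ on which $r$ agrees with $q$.

Consider a link $y$ that comes $\lambda\ge1$ steps after $z$ on $p$, lies on $q$, and is missed by some path of $T$. Then $\lambda>\alpha_q$. By consistency, $y$ must precede $z$ on $q$, say by $\mu$ steps.

If $r\in T$ contains $y$, then $r$ agrees either with $p$ from $z$ to $y$, or with $q$ from $y$ to $z$. Consequently,

$$y\notin r\iff\alpha_r<\lambda\ \text{ and }\ \beta_r<\mu.$$

Choose one path for each coordinatewise minimal pair $(\alpha_r,\beta_r)$. List these paths as $r_1,\dots,r_t$, with $\alpha$ increasing and $\beta$ decreasing. Then $t\le H$, and the paths $r_i$ that miss $y$ form a nonempty consecutive run. Therefore

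$$\Theta^+=x_q\Big(1-\sum_{i=1}^t(1-x_{r_i})+\sum_{i=1}^{t-1}(1-x_{r_i})(1-x_{r_{i+1}})\Big)$$

vanishes at $y$. It also vanishes at links not on $q$, and it equals 1 at $T$. Its degree is at most 3 and its norm is at most $6H$.

Reversing all paths gives a polynomial $\Theta^-$ for the links before $z$. Put $\Theta=\Theta^+\Theta^-$. It has degree at most 6 and norm at most $36H^2$.

**Step 2: Cutting the covered links into pieces.** For $r\notin T$, a *block* of $r$ is a maximal run of consecutive links of $p$ that $r$ traverses consecutively and in the same order. By consistency, $r$ visits its blocks in the reverse of their order on $p$.

Partition the covered links greedily. Take the first covered link not yet assigned. Among all blocks containing it, choose one that extends farthest along $p$. The next *piece* $J_i$ runs from this link to the end of that block. Its *owner* $o_i$ is the path to which the block belongs. There are at most $H$ pieces.

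No block meets both $J_i$ and $J_{i'}$ with $i'\ge i+2$. Such a block would contain the first link of $J_{i+1}$ and extend beyond its last link.

Let $W$ be the union of the odd-numbered pieces, or the union of the even-numbered pieces. No block meets two pieces of $W$, so:

$$\text{every path outside } T \text{ visits the pieces of } W \text{ that it meets from last to first.} \tag{5}$$

It suffices to construct, for each of the two choices of $W$, a polynomial $\Psi_W$ in the paths outside $T$ that has constant term 1 and vanishes on $W$. Their product is $\Psi$. Below, pieces and owners are those of $W$.

**Step 3: Trimming the owners.** Call $J_i$ *good* for an owner $r$ if $r=o_i$, or if $r\cap o_i$ contains a link of $W\setminus J_i$. Let $r'$ be the union of the sets $r\cap J_i$ over the pieces good for $r$. The sets $r'$ cover $W$.

If $J_i$ is not good for $r$, then $r\cap o_i\cap W=r\cap J_i$. Hence, on $W$, the indicator of $r'$ is

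$$\rho_r=x_r\Big(1-\sum_{J_i\text{ not good for }r}x_{o_i}\Big).$$

This polynomial has degree at most 2, norm at most $H$, and no constant term.

If $J_i$ is good for $r$, then $r$ traverses $r\cap J_i$ in the order of $p$. This is clear when $r=o_i$. Otherwise, take $y\in r\cap o_i\cap(W\setminus J_i)$. By (5), $y$ lies on the same side of $J_i$ along both $r$ and $o_i$. These paths therefore agree between $y$ and each link of $r\cap J_i$, so they order those links in the same way.

**Step 4: Trimmed owners intersect in intervals.** We claim that, for distinct owners $q$ and $r$, the set $q'\cap r'$ is an interval of $r'$ in the order of $r$.

Let $a,y,b$ appear in this order on $r$, with $a,b\in q'\cap r'$ and $y\in r'$. Then $a$ also precedes $b$ on $q$. This follows from (5) if they lie in different pieces, and from Step 3 otherwise. So $q$ and $r$ agree from $a$ to $b$, and $y\in q$.

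Let $J_i$ contain $y$. It remains to show that $J_i$ is good for $q$. This is immediate if $q=o_i$, or if $J_i$ contains $a$ or $b$. Assume neither holds. If $r=o_i$, then $a$ is a link of $q\cap o_i$ in $W\setminus J_i$, as required.

Otherwise, since $J_i$ is good for $r$, there is a link $y'\in r\cap o_i\cap(W\setminus J_i)$. By (5) and consistency, $r$ and $o_i$ agree between $y'$ and $y$. If $y'$ precedes $y$ on $r$, then whichever of $a,y'$ is closer to $y$ lies in $q\cap o_i\cap(W\setminus J_i)$. If $y'$ follows $y$, use $b$ in place of $a$. This proves the claim.

**Step 5: Construction of $\Psi_W$.** List the distinct owners as $q_1,\dots,q_t$, where $t\le H$. By Step 4, the earlier sets $q_i'$ meet $q_j'$ in intervals. So (4) gives a quadratic expression $\Gamma_j$ in the $\rho_{q_i}$, $i<j$, that on $q_j'$ is the indicator of lying in no earlier $q_i'$. Its degree is at most 4, and

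$$\|\Gamma_j\|\le1+H\cdot H+(H-1)H^2\le2H^3.$$

Put $\Psi_W=1-\sum_j\rho_{q_j}\Gamma_j$. At each link of $W$, one term of the sum equals 1 and the others vanish. Thus $\Psi_W$ vanishes on $W$. It has constant term 1, degree at most 6, and norm at most $3H^5$.

Altogether, $\deg\Phi_T\le1+6+12=19$ and $\|\Phi_T\|\le36H^2(3H^5)^2=324H^{12}$. ∎

### Proof of Theorem 6

Let $\varepsilon$ bound the input errors. Each sum in (2) has at most 15 terms, so $\hat f$ has error at most $15\varepsilon$ on all sets of size at most $d$. Let $L$ be the relevant norm bound in Lemma 7.

Let $\mathcal F_j$ and $g^{(j)}$ be the nonempty patterns and the exact cumulants of the first $j$ paths. These paths again form a contiguous or consistent routing, and every nonzero value of $g^{(j)}$ is at least $w$. We show by induction that round $j$ ends with $\hat{\mathcal F}=\mathcal F_j$.

The first candidate family contains $\mathcal F_j$. Whenever $\mathcal C\supseteq\mathcal F_j$, the function $g^{(j)}$ is feasible for the linear program. The fitted $h$ then satisfies $|f_h-f|\le30\varepsilon$ on subsets of $\{p_1,\dots,p_j\}$ of size at most $d$. By Lemma 3(i), $|f_h-f|\le K\varepsilon$ on subsets of size at most 20, for an absolute constant $K$.

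Summing the monomial $\prod_{p\in P}x_p$ against $h$ gives $f_h(P)$. So every polynomial $\Phi$ in the first $j$ paths, of degree at most 20 and without constant term, satisfies

$$\Big|\sum_{Q\in\mathcal C}\Phi(Q)\big(h(Q)-g^{(j)}(Q)\big)\Big|\le K\varepsilon\|\Phi\|. \tag{6}$$

For $T\in\mathcal F_{j-1}$, take $\Phi_T$ from Lemma 7 for the first $j-1$ paths. On $\mathcal C$, the polynomials $x_{p_j}\Phi_T$ and $(1-x_{p_j})\Phi_T$ are the indicators of $T\cup\{p_j\}$ and $T$. By (6),

$$|h(Q)-g^{(j)}(Q)|\le2KL\varepsilon\quad\text{for all } Q\in\mathcal C \text{ other than } \{p_j\}.$$

Choose $c$ so that $2KL\varepsilon<w/2$. The deletion step then leaves exactly $\mathcal F_j\cup\{\{p_j\}\}$.

The same bounds hold for the second fit. In addition, the polynomial $\Phi_{\{p_j\}}$ for the first $j$ paths is now the indicator of $\{p_j\}$ on $\mathcal C$, so (6) also controls that entry. The final thresholding therefore gives $\mathcal F_j$. When $\varepsilon=0$, all these errors vanish and $\tau=0$ works. Since $|\mathcal F_j|\le m$, the programs have the stated size.

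For optimality, let $H\ge2$. Take a path $p$ with $H-1$ links, each of which is also a one-link monitor path. In one network, give these links weight $wH/(H-1)$. In the other, give them weight $w$ and append a private link of weight $w$ to $p$. Both routings are contiguous, and their patterns differ. All their common cumulants differ by at most $w/(H-1)$, so errors of size $w/(2(H-1))$ can make the data identical. ∎

### Proof of Corollary 8

By the Marcinkiewicz–Zygmund inequality, $\|V_p-\mathrm EV_p\|_{2k}=O(M\sqrt H)$. The $k$th-order $k$-statistic computed from $k$ samples is unbiased for the corresponding cumulant. It is also translation invariant and is a fixed homogeneous polynomial of degree $k$. Hölder's inequality therefore bounds its variance by $O(M^{2k}H^k)$.

By Chebyshev's inequality, the average of $O(M^{2k}H^k/\varepsilon^2)$ independent copies has error at most $\varepsilon$ with probability at least $3/4$. Take the median of $O(\log(n/\delta))$ such averages. By Hoeffding's inequality and a union bound, all $O(n^k)$ estimates then have error at most $\varepsilon$ with probability at least $1-\delta$. Substituting the tolerances of Theorem 6 gives the stated sample sizes. ∎
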